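# THE ORLICZ SPACE FORCED ON THE ENTRIES OF A MATRIX BY THE RESTRICTED ISOMETRY PROPERTY

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. Troshki proved the restricted isometry property for matrices with independent symmetric entries from exponential Orlicz spaces. We ask how far the class of entries can be enlarged when no independence is assumed. We show that every $n\times N$ restricted isometry of order $K$ is within $O(K^{-1/2})$, column by column, of a matrix whose submatrices with at least $K$ columns obey the norm bounds of a Gaussian matrix with $K\ln(eN/K)$ rows. Hence its entries lie in a ball of an explicit Orlicz space. Conversely, if $2\le n\le N$, every normalized list of numbers in a smaller ball can be arranged and signed to form a restricted isometry. For Weibull entries and fixed distortion, we deduce matching upper and lower bounds on the number of rows under the best possible dependence ($K\ge100$, $n\le N$), and for independent entries when half of the columns may be discarded ($K$ large, $K\le\sqrt N$).

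2020 *Mathematics Subject Classification.* Primary 60B20; Secondary 46E30, 94A12.

*Key words and phrases.* Orlicz space, restricted isometry property, sub-Gaussian distribution, lower bounds.

## 1. INTRODUCTION

Let $A$ be a real $n\times N$ matrix with columns $a_j$, and let $1\le K\le N$. Write $|\cdot|$ for the Euclidean norm and $\Sigma_K$ for the set of vectors in $\mathbf R^N$ with at most $K$ nonzero coordinates. Put

$$\|A\|_{(K)}=\max_{x\in\Sigma_K,\,|x|=1}|Ax|,\qquad \delta_K(A)=\max_{x\in\Sigma_K,\,|x|=1}\big||Ax|^2-1\big|,\qquad L=\ln\frac{eN}K .$$

The restricted isometry property of order $K$ means that $\delta_K(A)<1$. It implies $\|A\|_{(K)}\le\sqrt2$.

For a fixed distortion, matrices with independent sub-Gaussian entries have this property with $n$ of order $KL$ [2, 3]. This order is optimal by the work of Garnaev and Gluskin [4]. Troshki [1] considered the larger space $S_{U_{1\alpha}}(\Omega)$, $0<\alpha\le1$, of variables with $\mathbb E\exp\{|\xi/D|^\alpha\}\le2$ for some $D$, and obtained the property with $n$ of order $(KL)^{4/\alpha}$. Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [5] (for $\alpha=1$) and Guédon, Litvak, Pajor, and Tomczak-Jaegermann [6] give the order $KL^{2/\alpha}$. The $K$ largest entries of one row show that this is best possible for independent Weibull entries. Extensions to general sets of signals appear in [7, 8].

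All these results assume some independence. The closest results for arbitrary matrices concern zeros. Improving on Chandar [9], Nelson and Nguyen [10] proved that restricted isometries with small distortion and $O(KL)$ rows cannot be sparse, provided that $n<N/(64\log^3N)$.

We describe the whole distribution of the entries of an arbitrary restricted isometry. Theorem 3.1 states that if $\|A\|_{(K)}\le1$, then moving each column by at most $2/\sqrt K$ produces a matrix $B$ with

$$\|B\|_{(m)}^2\le 600\,\frac{m\ln(eN/m)}{K\ln(eN/K)}\qquad\text{for all }K\le m\le N.$$

Without moving the columns, one can say no more than $\|A\|^2_{(m)}\le m/K$. This leads to the function

$$\Phi(t)=\begin{cases}\min\{e^{KLt^2}-1,\ nKt^2\},&|t|\le K^{-1/2},\\ eNt^2,&K^{-1/2}<|t|\le1,\\ \infty,&|t|>1.\end{cases}\tag{1}$$

The corresponding Orlicz functional of the entries is at most $140\|A\|_{(K)}$ (Theorem 3.2). For $2\le n\le N$, apart from the mean square of the entries, this is up to absolute constants the only restriction that $\|A\|_{(K)}$ places on their absolute values (Theorem 3.3).

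In particular, when $K$ and $N/K$ tend to infinity, restricted isometries with $O(KL)$ rows have asymptotically sub-Gaussian entries, however they are constructed. For large $K$, the bound of [10] extends to $n\le cN$. Theorems 3.4 and 3.5 return to the spaces of [1].

The proof of Theorem 3.1 combines a coordinate-free form of the pigeonhole argument of [10] with Maurey's sampling method [11] and the minimax theorem. Minimax is used in a related way by Steinhardt, Charikar, and Valiant [12], who delete points to obtain a covariance bound.

## 2. PRELIMINARIES

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Definition 2.1.** For a list $v$ of $nN$ real numbers, such as the entries of an $n\times N$ matrix, put

$$\langle\langle v\rangle\rangle_\Phi=\inf\Big\{\rho>0:\ \sum_l\Phi(v_l/\rho)\le nN\Big\}.$$

The infimum is attained if $v\ne0$. The ratio $\Phi(t)/t^2$ is nondecreasing for $t>0$, so

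$$\Phi(t/\lambda)\le\Phi(t)/\lambda^2\quad(\lambda\ge1),\qquad \Phi(t)\le eNt^2\quad(|t|\le1).\tag{2}$$

The convex function $\int_0^{|t|}\Phi(s)\,ds/s$ lies between $\Phi(t/2)$ and $\Phi(t)$. Thus $\langle\langle\cdot\rangle\rangle_\Phi$ is within a factor of two of an Orlicz norm.

**Definition 2.2.** A number $t\in[-1,1]$ is *large* if $|t|>K^{-1/2}$. It is *intermediate* if it is not large and $\Phi(t)=nKt^2$. Otherwise it is *small*.

Duality and the triangle inequality give

$$\|A\|_{(m)}^2=\max_{|y|=1}\ \max_{\#J=m}\ \sum_{j\in J}\langle y,a_j\rangle^2,\tag{3}$$

$$\delta_K(A)\le\delta_K(H)+2\sqrt{1+\delta_K(H)}\,\|A-H\|_{(K)}+\|A-H\|_{(K)}^2.\tag{4}$$

We also use the implication

$$\mathbb E e^{\zeta^2/\gamma^2}\le7\quad\Longrightarrow\quad\mathbb E\cosh(s\zeta)\le e^{3\gamma^2s^2}\quad\text{for all }s.\tag{5}$$

It follows by comparing power series, since $\mathbb E(\zeta/\gamma)^{2k}\le6\,k!$ for $k\ge1$ and $(2k)!\ge2^k(k!)^2$.

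**Lemma 2.1** (see [13]). *The unit sphere of an $r$-dimensional Euclidean space has an $\epsilon$-net with at most $(1+2/\epsilon)^r$ points. The norm of a linear form is at most twice its maximum over a $1/2$-net. The norm of a bilinear form is at most twice its maximum over a pair of $1/4$-nets.*

**Lemma 2.2** ([14]). *Let $(\zeta_i)$ be a uniformly random permutation of a finite list of numbers, and let $f_i\ge0$ be nondecreasing on this list. Then $\mathbb E\prod f_i(\zeta_i)\le\prod\mathbb Ef_i(\zeta_i)$.*

The next lemma is a weighted form, with a worse constant, of the signing theorem of Marcus, Spielman, and Srivastava [15].

**Lemma 2.3.** *If all rows and columns of a nonnegative $n\times N$ matrix $(w_{ij})$ have Euclidean norm at most $D$, then some matrix $(\pm w_{ij})$ has operator norm at most $8D$.*

*Proof.* Kyng, Luh, and Song [16, Corollary 1.6] proved that any finite family of vectors $u_e$ admits signs with

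$$\Big\|\sum\pm u_eu_e^{T}\Big\|\le4\Big\|\sum(u_eu_e^{T})^2\Big\|^{1/2}.$$

Take $u_{ij}=\sqrt{w_{ij}}\,(e_i+e_{n+j})$. Then $(u_{ij}u_{ij}^T)^2\preceq4w_{ij}^2(e_ie_i^T+e_{n+j}e_{n+j}^T)$, so the right-hand side is at most $8D$. The signed matrix is an off-diagonal block of the sum on the left. □

The following is a version of the known estimate for independent columns [5, 7, 13]. We include the usual decoupling proof because our columns have unequal lengths.

**Lemma 2.4.** *Let $H$ have independent columns $h_1,\dots,h_N$ with $|h_j|\le D$ and $\mathbb Ee^{\langle y,h_j\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$. Put $\beta=\sigma\sqrt{KL}$. Then*

$$\delta_K(H)\le\max_j\big||h_j|^2-1\big|+\Delta,\qquad\text{where }\Delta\ge0,\quad \mathbb E\Delta\le48\beta D+576\beta^2 .$$

*Proof.* Let $\Delta$ be the maximum of $|\sum_{j\ne k}x_jx_k\langle h_j,h_k\rangle|$ over unit vectors $x\in\Sigma_K$. The sum equals $4\mathbb E_I\langle Hx_I,Hx_{I^c}\rangle$, where $I$ is a uniformly random set of indices.

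Fix $I$. For each support $J$ of size $K$, take $1/4$-nets in the spheres of $\mathbf R^{J\cap I}$ and $\mathbf R^{J\setminus I}$, using $\{0\}$ for a zero-dimensional space. This gives at most $\binom NK9^K\le e^{4KL}$ pairs $(u,v)$.

Given the columns outside $I$, each $\langle Hu,Hv\rangle$ is sub-Gaussian with parameter $\sigma|Hv|$. The conditional expectation of their maximum is therefore at most $3\beta\max_v|Hv|$. Since $|Hv|^2\le D^2+\Delta$, Lemma 2.1 gives

$$\mathbb E\Delta\le24\beta\sqrt{D^2+\mathbb E\Delta}\le24\beta D+288\beta^2+\tfrac12\mathbb E\Delta .$$

As $\Delta$ is bounded, the claim follows. □

## 3. MAIN RESULTS

**Lemma 3.1.** *Let $\|A\|_{(K)}\le R\sqrt K$, and let $P_V$ be the orthogonal projection onto a subspace $V$ of dimension at most $r$. Then $|P_Va_j|>2R$ for at most $5^rK$ indices $j$.*

*Proof.* Each such $j$ satisfies $\langle y,a_j\rangle>R$ for some $y$ in a fixed $1/2$-net of the sphere of $V$. By (3), each $y$ serves fewer than $K$ indices. □

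Fix $T\ge1$. Write $\bar t=\max\{-T,\min\{t,T\}\}$ and put

$$g(t)=(e^{\bar t^2}-e)_+,\qquad U(t)=\int_0^t2\bar s\,g(s)\,ds .$$

The function $U$ is even, convex, and continuously differentiable. It vanishes on $[-1,1]$, equals $e^{t^2}-et^2$ for $1\le|t|\le T$, and is affine for $t\ge T$. Since $2eu-e^u\le4$ for all $u$, we have

$$\tfrac12e^{\bar t^2}-2\le U(t)\le g(t)+2Te^{T^2}(|t|-T)_+ .\tag{6}$$

The next lemma is the main step. If no short displacement makes the marginals of a vector small, then a random subspace of low dimension detects that vector.

**Lemma 3.2.** *Let $\nu$ be a probability measure on the unit sphere of $\mathbf R^n$, and let $a\in\mathbf R^n$. Let $z$ minimize $\int U(\langle y,a-z\rangle)\,d\nu(y)$ over $|z|\le T/2$. Put $b=a-z$ and suppose that*

$$M:=\int g(\langle y,b\rangle)\,d\nu(y)\ge1 .$$

*If $V$ is spanned by $r=\lceil3T^2\rceil$ independent vectors with law $\nu$, then*

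$$\mathbb P\{|P_Va|>T/2\}\ge\tfrac12e^{-4T^2}.$$

*Proof.* Define

$$d\mu=M^{-1}g(\langle y,b\rangle)\,d\nu,\qquad w(y)=\overline{\langle y,b\rangle}\;y,\qquad\theta=\int w\,d\mu .$$

The gradient at $z$ of the minimized function is $-2M\theta$. Hence $z$ maximizes $\langle\theta,\cdot\rangle$ over the ball, that is,

$$\langle\theta,z\rangle=\tfrac T2|\theta|.\tag{7}$$

First let $y_1,\dots,y_r$ be independent with law $\mu$, and put $w_l=w(y_l)$. Almost surely $1<|w_l|\le T$ and $\langle w_l,b\rangle\ge|w_l|^2$. Put $Q_k=\sum_{l\le k}|w_l|^2$, and let $\tau$ be the first $k$ with $Q_k\ge3T^2$. Then $\tau\le r$ and $Q_\tau\le4T^2$. Set

$$S=\sum_{l\le\tau}w_l,\qquad W=S-\tau\theta=\sum_{l\le r}\mathbf 1_{\{\tau\ge l\}}(w_l-\theta).$$

The event $\{\tau\ge l\}$ depends only on $y_1,\dots,y_{l-1}$. The terms of $W$ are therefore orthogonal in $L_2$, and

$$\mathbb E|W|^2\le\sum_l\mathbb P\{\tau\ge l\}\,\mathbb E|w_l|^2=\mathbb EQ_\tau\le4T^2 .$$

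Thus $|W|<3T$ with probability at least $5/9$. On this event, (7) gives

$$\langle S,a\rangle=\langle S,b\rangle+\tau\langle\theta,z\rangle+\langle W,z\rangle\ge3T^2+\tfrac T2(|S|-|W|)-\tfrac T2|W|>\tfrac T2|S| .$$

Consequently $|P_Va|>T/2$ for every subspace $V$ containing $y_1,\dots,y_\tau$.

It remains to pass from $\mu$ to $\nu$. Let $E_k$ be the set of $k$-tuples for which $\tau=k$ and $|W|<3T$. Since $M\ge1$, the density of $\mu^{\otimes k}$ with respect to $\nu^{\otimes k}$ is at most $e^{Q_k}\le e^{4T^2}$ on $E_k$. The cylinders over $E_1,\dots,E_r$ are disjoint, so the required probability is at least

$$\sum_k\nu^{\otimes k}(E_k)\ge e^{-4T^2}\sum_k\mu^{\otimes k}(E_k)\ge\tfrac59e^{-4T^2}.\qquad\square$$

**Theorem 3.1.** *Let $A$ be any real $n\times N$ matrix with $\|A\|_{(K)}\le1$. Then $A=B+Z$, where every column of $Z$ has norm at most $2/\sqrt K$ and*

$$\|B\|^2_{(m)}\le600\,\frac{m\ln(eN/m)}{KL}\qquad\text{for all }K\le m\le N.\tag{8}$$

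*Proof.* By (3), $\|A\|_{(m)}^2\le m/K$ for $m\ge K$. So $Z=0$ works if $L<13$.

Let $L\ge13$ and define $T$ by $e^{12T^2}=N/K$. Then $T^2\ge L/13\ge1$. Multiply $A$ by $T\sqrt K/4$, so that Lemma 3.1 applies with $R=T/4$.

Fix a probability measure $\nu$ on the sphere. For each column $a_j$, define $z_j$, $b_j$, and $M_j$ as in Lemma 3.2. Averaging Lemma 3.1 over the random subspace $V$ and using $r\le4T^2$, we obtain

$$\#\{j:M_j\ge1\}\le2e^{4T^2}5^{4T^2}K\le2e^{11T^2}K .$$

Every $M_j$ is at most $e^{T^2}$. Hence $\sum_jM_j\le N+2e^{12T^2}K=3N$.

For a unit vector $y$, fewer than $K$ indices satisfy $|\langle y,a_j\rangle|>T/2$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_j(|\langle y,b_j\rangle|-T)_+\le\sum_j(|\langle y,a_j\rangle|-T/2)_+\le KT/4 .$$

The upper bound in (6) now gives

$$\int\sum_jU(\langle y,a_j-z_j\rangle)\,d\nu(y)\le3N+\tfrac12T^2e^{T^2}K\le4N .$$

The left-hand side is continuous and convex in $(z_j)$ on a product of closed balls. It is affine and weakly continuous in $\nu$ on the compact convex set of probability measures. By the minimax theorem [17], there is a single choice of vectors $|z_j|\le T/2$ for which this bound holds for all $\nu$, and in particular for all point masses.

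Fix this choice and a unit vector $y$, and put $t_j=\langle y,a_j-z_j\rangle$. The lower bound in (6) yields $\sum_je^{\bar t_j^2}\le12N$. By Jensen's inequality,

$$\sum_{j\in J}\bar t_j^2\le m\ln(12N/m)\qquad\text{whenever }\#J=m.$$

If $|t_j|>T$, then $|\langle y,a_j\rangle|>|t_j|/2>T/2$. There are fewer than $K$ such indices, and by (3) their values $t_j^2$ sum to at most $KT^2/4$. Undoing the scaling, we get

$$\|B\|_{(m)}^2\le\frac{16\,m\ln(12N/m)}{KT^2}+4\le520\,\frac{m\ln(eN/m)}{KL}+4 .$$

Since $m\ln(eN/m)\ge KL$ for $K\le m\le N$, this proves (8). □

*Remark 3.1.* Conversely, such a decomposition implies $\|A\|_{(K)}\le\sqrt{600}+2$. The order of the displacement cannot be lowered. Indeed, the matrix with all columns equal to $K^{-1/2}e_1$ has $\|A\|_{(K)}=1$. Moving its columns by at most $\frac12K^{-1/2}$ leaves $\|B\|_{(N)}^2\ge N/(4K)$, which violates (8) for large $L$.

*Remark 3.2.* The case $m=N$ contains the classical bound on the number of rows. Let $K\ge100$ and $\delta_K(A)\le1/2$. Applying the theorem to $\sqrt{2/3}\,A$ and scaling back gives $B$ with $|b_j|^2\ge1/5$ and $\|B\|^2\le900N/(KL)$. Since $\sum_j|b_j|^2\le n\|B\|^2$,

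$$n\ge KL/4500.\tag{9}$$

**Theorem 3.2.** *Every real $n\times N$ matrix satisfies $\langle\langle A\rangle\rangle_\Phi\le140\,\|A\|_{(K)}$. In particular, the restricted isometry property of order $K$ implies*

$$\sum_{i,j}\Phi(a_{ij}/200)\le nN.\tag{10}$$

*Proof.* Let $\|A\|_{(K)}=1$ and write $A=B+Z$ as in Theorem 3.1. In row $i$, set aside the positions of the $K$ largest $|a_{ij}|$ and of the $K$ largest $|b_{ij}|$. By (2) and (3), they contribute at most $2eN/70^2$ to $\sum_j\Phi(a_{ij}/70)$.

At every other position, $|a_{ij}|\le K^{-1/2}$ and $|a_{ij}|\le2\max\{|b_{ij}|,|z_{ij}|\}$. Hence

$$\Phi(a_{ij}/70)\le\exp\{4KLb_{ij}^2/70^2\}+4nKz_{ij}^2/70^2 .$$

By (8), the $m$th largest $b_{ij}^2$ in the row is at most $600\ln(eN/m)/(KL)$ for $m>K$. The exponential terms in one row therefore sum to at most $\sum_{m\le N}(eN/m)^{1/2}\le2\sqrt e\,N$. Also $\sum_{i,j}z_{ij}^2\le4N/K$.

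Altogether $\sum_{i,j}\Phi(a_{ij}/70)\le4nN$, and (2) completes the proof. □

**Corollary 3.1.** *Consider a sequence of restricted isometries of order $K$ with $K\to\infty$, $N/K\to\infty$, and $n\le\lambda KL$ for a fixed $\lambda$. Every weak limit $\mu$ of the empirical distributions of the numbers $\sqrt n\,a_{ij}$ satisfies*

$$\int\exp\Big\{\frac{t^2}{200^2\lambda}\Big\}\,d\mu(t)\le2 .$$

*Proof.* For each fixed $M$, eventually

$$\Phi\big(t/(200\sqrt n)\big)\ge\min\{e^{t^2/(200^2\lambda)}-1,\ Mt^2,\ M\}\quad\text{for all }t.$$

The right-hand side is bounded and continuous. Pass to the limit in (10), and then let $M\to\infty$. □

**Corollary 3.2.** *Let $K\ge C$, $n\le N/C$, and $\delta_K(A)\le1/2$. If $A$ has $sN$ nonzero entries, then $s\ln(1+n/s)\ge cKL$.*

*Proof.* The squares of the numbers $a_{ij}/200$ sum to at least $N/(2\cdot200^2)$. By (10), the large ones contribute at most $n/e$ and the intermediate ones at most $N/K$. So the small ones contribute at least $cN$. Replace the others by zero and apply Jensen's inequality over the $sN$ originally nonzero positions. With (10), this gives $e^{cKL/s}\le1+n/s$. □

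We now show that the function $\Phi$ cannot be improved. An *arrangement* of a list $v_1,\dots,v_{nN}$ is an $n\times N$ matrix with entries $\pm v_l$, each index $l$ being used once.

**Theorem 3.3.** *Let $2\le n\le N$. Let $v_1,\dots,v_{nN}\ge0$ satisfy $\sum v_l^2=N$, and put $\rho=\langle\langle v\rangle\rangle_\Phi$. Then some arrangement $A$ of $v$ satisfies*

$$\delta_K(A)\le C(\rho+\rho^2).$$

*Moreover, with the minimum taken over all arrangements,*

$$c(1+\rho)\le\min_A\|A\|_{(K)}\le C(1+\rho).$$

*Proof.* Every arrangement has a column of norm at least one. So the second assertion follows from the first and Theorem 3.2.

*Distribution among the columns.* Order the list so that $v_1\ge v_2\ge\dots$, and put $u_l=v_l/\rho\le1$. Give column $j$ the numbers with indices $j,N+j,\dots,(n-1)N+j$. The squared column norms are nonincreasing in $j$ and have mean one. The first exceeds the last by at most $v_1^2$. Hence they all lie within $\rho^2$ of one.

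Comparing each term with the preceding block of $N$ terms gives

$$\sum_{k\ge1}\Phi(u_{kN+j})\le\frac1N\sum_l\Phi(u_l)\le n .$$

The remaining number $u_j$ is at most one, and $\Phi(u_j)\le n$ if it is not large. Therefore, within each column,

$$\sum_{\rm large}u_l^2\le2,\qquad\sum_{\rm intermediate}u_l^2\le\frac2K,\qquad\sum_{\rm small}(e^{KLu_l^2}-1)\le2n.\tag{11}$$

*The large numbers.* Over the whole list, the large $u_l$ satisfy $\sum u_l^2\le n/e$. They form an initial segment of length at most $nN/e$, so each column has at most $\lceil n/e\rceil$ of them.

Place them one at a time. Among the rows still free in the prescribed column, choose one with the least current sum of $u_l^2$. More than $n/2$ rows are free, so that sum is less than one. Thus every row ends with $\sum u_l^2\le2$. By Lemma 2.3, the corresponding $v_l$ can be signed to form a matrix of operator norm at most $8\sqrt2\,\rho$.

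*The other numbers.* Each column has at least $n-\lceil n/e\rceil\ge n/3$ free positions. Fill them with the remaining numbers of that column in uniformly random order, with independent random signs. Do this independently for different columns, and call the result $A$.

Let $H$ retain only those entries for which $u_l$ is small. By (11),

$$\|A-H\|_{(K)}\le9\sqrt2\,\rho,\qquad |h_j|\le1+\rho,\qquad\big||h_j|^2-1\big|\le5\rho^2 .$$

At each free position, (11) also gives $\mathbb E\exp\{KLh_{ij}^2/\rho^2\}\le7$. Lemma 2.2 and (5) yield

$$\mathbb Ee^{\langle y,h_j\rangle}=\mathbb E\prod_i\cosh(y_i|h_{ij}|)\le\prod_i\mathbb E\cosh(y_i|h_{ij}|)\le\exp\Big\{\frac{3\rho^2|y|^2}{KL}\Big\}.$$

Lemma 2.4 with $\beta=\sqrt6\,\rho$ provides an outcome with $\delta_K(H)\le C(\rho+\rho^2)$. Now apply (4). □

We return to the spaces of [1]. Let $0<\alpha\le1$, and let $\xi_\alpha\in S_{U_{1\alpha}}(\Omega)$ be the symmetric Weibull variable of variance one:

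$$\mathbb P\{|\xi_\alpha|>du^{1/\alpha}\}=e^{-u}\quad(u\ge0),\qquad d=\Gamma(1+2/\alpha)^{-1/2}.$$

**Theorem 3.4.** *Let $0<\alpha\le1$, $0<\varepsilon\le1/2$, $100\le K\le N$, and $\kappa\ge1$. Put $q=\min\{\kappa,L\}$ and*

$$n_*=KL\,\min\{q,\ln K\}^{2/\alpha-1}+Kq^{2/\alpha}+\kappa^{2/\alpha}.$$

*Consider random $n\times N$ matrices $A$ in which every entry has the law of $n^{-1/2}\xi_\alpha$, with arbitrary dependence between the entries.*

(a) *If one of them satisfies $\mathbb P\{\delta_K(A)\le\varepsilon\}\ge1-e^{-\kappa}$, then $n\ge c(\alpha)\,n_*$.*

(b) *If $C(\alpha,\varepsilon)\,n_*\le n\le N$, then one of them satisfies this inequality.*

*Proof.* Constants in this proof may depend on $\alpha$.

(a) Put $s_u=du^{1/\alpha}/(200\sqrt n)$. Taking the expectation of (10) on the event $\{\delta_K(A)\le\varepsilon\}$ gives $(e^{-u}-e^{-\kappa})\Phi(s_u)\le1$ for $0<u<\kappa$. Hence, for $0<u\le\kappa/2$,

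$$\Phi(s_u)\le3e^u.\tag{12}$$

In particular $s_{\kappa/2}\le1$, so $n\ge c\kappa^{2/\alpha}$.

Choose $u_0\ge2$ with $du_0^{1/\alpha}\ge200$. Suppose that (12) holds for some $u$ with $u_0\le u\le L/2$. Then $\Phi(s_u)<e^{2u}-1<eN/K$. This forces $s_u\le K^{-1/2}$, that is,

$$n\ge cKu^{2/\alpha}.\tag{13}$$

If also $u\le\frac12\ln K$, then $nKs_u^2\ge K\ge e^{2u}$. The minimum in (1) must then be attained by the exponential term. So $KLs_u^2<2u$, that is,

$$n\ge cKLu^{2/\alpha-1}.\tag{14}$$

Use (13) with $u=q/2$ and (14) with $u=\frac12\min\{q,\ln K\}$. If either value is below $u_0$, the corresponding bound follows from (9). This controls all three terms of $n_*$.

(b) Let $\rho=\rho(\alpha,\varepsilon)>0$ be small. Let $\zeta$ have the law of $|\xi_\alpha|$ conditioned on $|\xi_\alpha|\le d\kappa^{1/\alpha}$. Replacing $\kappa$ by $\max\{\kappa,\kappa_0(\alpha,\rho)\}$ changes $n_*$ by a bounded factor, so we may assume that $1-\rho\le\mathbb E\zeta^2\le1$.

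Put $t_u=du^{1/\alpha}/(\rho\sqrt n)$. For $n\ge C(\alpha,\rho)n_*$ we have $\rho^2n\ge K$, $t_\kappa\le1$, $t_{2q}\le K^{-1/2}$, and

$$KLt_u^2\le u/2\qquad\text{for }u\le2\min\{q,\ln(K/\rho^2)\}.$$

We claim that

$$\Phi(t_u)\le e^{u/2}(1+d^2u^{2/\alpha}),\qquad0\le u\le\kappa .$$

For $u\ge2L$, use $\Phi(t_u)\le eNt_u^2$. Otherwise $u\le2q$, and the first line of (1) applies. Use its quadratic term if $u\ge2\ln(K/\rho^2)$, and its exponential term if not. This proves the claim. Integrating it gives $\mathbb E\Phi(\zeta/(\rho\sqrt n))\le C$, with $C$ independent of $\rho$.

Let $F$ be the distribution function of $\zeta$, let $\omega$ be uniform on $(0,1)$, and put

$$v_l=n^{-1/2}F^{-1}\Big(\frac{l-\omega}{nN}\Big)\le\rho,\qquad1\le l\le nN .$$

For nondecreasing $f\ge0$, the average of $f(v_l)$ differs from $\mathbb Ef(n^{-1/2}\zeta)$ by at most $f(\rho)/(nN)$. Together with (2), this gives, for every $\omega$,

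$$\langle\langle v\rangle\rangle_\Phi\le C\rho,\qquad\Big|\frac1N\sum v_l^2-1\Big|\le2\rho .$$

By Theorem 3.3 and rescaling, $v$ has an arrangement with $\delta_K\le C\rho\le\varepsilon$. Take the first such arrangement in a fixed enumeration, so that the choice is measurable.

Permute its rows and its columns independently and uniformly, and multiply the matrix by a random sign. This preserves $\delta_K$. Each entry now has the law of $n^{-1/2}\xi_\alpha$ conditioned on $|\xi_\alpha|\le d\kappa^{1/\alpha}$. Use this matrix with probability $1-e^{-\kappa}$. With the remaining probability, draw all entries from the complementary conditional law. □

For $\kappa=L$, the quantity $n_*$ has order $KL^{2/\alpha}$. Thus, once the failure probability must be at most $K/(eN)$, no dependence between the entries improves on the order obtained in [5, 6]. Discarding columns, on the other hand, does help.

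**Theorem 3.5.** *Let $0<\alpha\le1$, $0<\varepsilon\le1/2$, and $K_0(\alpha)\le K\le\sqrt N$. Let $G$ be an $n\times2N$ matrix whose entries are independent copies of $n^{-1/2}\xi$. Put*

$$n^*=K\,(\ln N)\,(\ln K)^{2/\alpha-1}.$$

(a) *Let $\xi$ be symmetric, with $\mathbb E\xi^2=1$ and $\mathbb E\exp\{|\xi/D|^\alpha\}\le2$. If $n\ge C(\alpha,\varepsilon,D)\,n^*$, then with probability at least $0.9$ some $N$ columns of $G$ form a matrix with $\delta_K\le\varepsilon$.*

(b) *Let $\xi=\xi_\alpha$. If $n\le c(\alpha)\,n^*$, then with probability at least $0.9$ no $N$ columns of $G$ form a matrix with $\delta_K\le1/2$.*

*Proof.* Note that $\ln K\le\frac12\ln N\le L\le\ln N$.

(a) Let $\rho$ be a small absolute multiple of $\varepsilon$. Choose $t=C(\alpha,\rho,D)(\ln K)^{1/\alpha}$ so that $\mathbb E\xi^2\mathbf 1_{\{|\xi|>t\}}\le\rho^2/(8K)$. Write each column as $h+z$, where $z$ retains the entries exceeding $t/\sqrt n$ in absolute value.

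Call the column *good* if $|z|^2\le\rho^2/K$ and $\big||h+z|^2-1\big|\le\rho$. By the inequalities of Markov and Chebyshev, this has probability at least $3/4$. By Hoeffding's inequality, there are at least $N$ good columns with probability at least $1-e^{-N/4}$. Condition on the set of good indices and keep the first $N$. These columns are independent and symmetric.

Put $\gamma^2=D^\alpha t^{2-\alpha}$. The variable $\xi\mathbf 1_{\{|\xi|\le t\}}$ satisfies the hypothesis of (5). Hence

$$\mathbb E\big[e^{\langle y,h\rangle}\mid\text{good}\big]\le1+2\,\mathbb E(\cosh\langle y,h\rangle-1)\le e^{6\gamma^2|y|^2/n}.$$

Lemma 2.4 applies to the matrix $H$ of retained vectors $h$, with $\beta^2=12\gamma^2KL/n\le\rho^2$. By Markov's inequality, $\delta_K(H)\le C\rho$ with conditional probability at least $0.95$. The matrix $Z$ of retained vectors $z$ has $\|Z\|_{(K)}\le\rho$. Now apply (4).

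(b) By (9) we may assume that $n\ge KL/4500$. Put $u=\frac12\ln K$. The number of entries of a column exceeding $du^{1/\alpha}/\sqrt n$ in absolute value is binomial with mean $ne^{-u}=n/\sqrt K$. By Chernoff's bound, every column has at least half that many, except with probability at most $2N\exp\{-n/(8\sqrt K)\}$. This is at most $0.1$ if $K_0$ is large.

Outside this exceptional event, any $N$ columns with $\delta_K\le1/2$ give $\Phi(s_u)\le2e^u$ by (10). Thus (12) holds for this $u$, and (14) yields $n\ge c(\alpha)n^*$. □

## 4. CONCLUDING REMARKS

For $2\le n\le N$, the function (1) and the mean square determine, up to absolute constants, the least upper isometry bound attainable with given absolute values of the entries. By Corollary 3.1, no fixed distribution that fails to be sub-Gaussian can describe the entries of restricted isometries with $O(KL)$ rows as $K$ and $N/K$ grow. For Weibull entries, Theorems 3.4 and 3.5 give the exact order of the extra cost in their stated ranges.

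We have not determined the optimal dependence on the distortion $\varepsilon$. The functional $\langle\langle\cdot\rangle\rangle_\Phi$ is not a two-sided estimate for small values of $\delta_K$: the identity matrix has $\delta_K=0$, although its functional is at least one.
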